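\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SEQ}{\mathrm{SEQ}}
\DeclareMathOperator{\rk}{rk}

\title{Pricing with an Unknown Scenario: A Tight Logarithmic\\
Revenue Gap, Streaming Sellers, and Noisy Prophets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices to buyers who arrive in random order, and observes each
value after making the offer. Values have finite support and are independent
conditional on a hidden scenario, which is drawn from a known prior over $m$
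known candidates. For one item and identically distributed buyers, the hidden
scenario costs only a constant factor in welfare, and Correa et al.\ (ITCS, 2021)
showed that the tight guarantee is $1/e$. We determine its cost in revenue.
The worst-case ratio between the optimal dominant-strategy, ex-post individually
rational auction and the best sequential seller is $(1+o(1))\ln m$. The guarantee
holds for non-identical buyers and every matroid constraint, without regularity
assumptions, and it is tight already for one item and identically distributed
buyers. We then show that a logarithmic ratio requires almost linear memory: for
one item, at most $m^2$ identically distributed buyers, and $s$ bits of memory,
the worst-case ratio is $1+m/(s+1)$ up to factors polylogarithmic in $m$. Finally
we consider single-choice stopping in random order when rewards are observed only
through signals. Against a prophet who sees all signals but not the scenario, the
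optimal guarantee is $(1+o(1))\ln\ln m/\ln m$.
\end{abstract}

\section{Introduction}

Much of the interest of prophet inequalities for mechanism design comes from one
fact. When buyers have independent values with known distributions, a stopping
rule applied to virtual values is a posted-price mechanism, and the prophet is the
optimal auction. Sequential prices therefore earn a constant fraction of the
optimal revenue, for a single item and also under matroid constraints
\citep{HKS07,CHMS10,KW12}. There is a reduction in the other direction as well
\citep{CFPV19}.

With applications to pricing in mind, \citet{CDFSZ21} proposed a model in which
the distribution is only partly known. One of $m$ known distributions is drawn
from a known prior, and the values are i.i.d.\ draws from it. Their example is a
merchant who understands demand on good and on bad days but cannot tell which kind
of day it is. They proved that the guarantee $1/e$ of the secretary algorithm
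cannot be improved in general, and asked how the answer depends on $m$. They also
initiated the study of streaming algorithms for prophet problems and raised the
possibility that limited memory has a price. The dependence on $m$ is now well
understood: the optimal guarantee is $1/e+m^{-2/3+o(1)}$ \citep{FS26}, and bounds
of the form $1/e+1/\mathrm{poly}(m)$ were found concurrently by \citet{AAIKS26}.

These results concern the value of the selected buyer. They do not tell us what the
merchant earns, because the virtual value of a buyer depends on the scenario and is
not observed. The optimal auction uses the bids of all other buyers to learn about
demand before it sets a price for any one of them \citep{Segal03}, whereas a
sequential seller can use only the earlier ones. The seller could guess the
scenario, at the cost of a factor $O(m)$, and we know of no better previous bound
in terms of $m$. Learning the scenario from an initial fraction of the buyers need
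not work, since all bids together may be only just enough to find a good price. How
much revenue must a sequential seller give up?

\subsection{Our Contribution}

We answer this question, including the leading constant, and determine up to
logarithmic factors how much memory the seller needs. The same approach gives an
asymptotically tight prophet inequality for noisy observations. Throughout,
distributions have finite support and buyers arrive in uniformly random order. For
one item and identically distributed buyers the order plays no role. Our bounds are
information-theoretic, and we make no claims about running time.

\paragraph{Revenue with an Unknown Scenario.}
Let $\OPT$ be the revenue of the best dominant-strategy, ex-post individually
rational auction. Let $\SEQ$ be that of the best seller who posts prices based on
the values of earlier buyers. We show that for every matroid constraint, and all
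values that are independent conditional on one of $m$ scenarios,
\[
  \OPT\le\bigl(2+\sqrt{4+\ln m}\bigr)^2\cdot\SEQ=(1+o(1))\ln m\cdot\SEQ .
\]
Conversely, for $m\ge3$ there are instances with one item and identically
distributed buyers in which $\OPT\ge(\ln m-\ln\ln m-2)\cdot\SEQ$. So the constant
guarantee for welfare has no counterpart for revenue, but the loss is exponentially
smaller than that from guessing the scenario.

The main tool is a lemma about arbitrary decision problems with non-negative
payoffs and conditionally independent observations: losing a random $\eps$ fraction
of the observations costs at most a factor $m^{\eps}$. To prove it we fill in the
missing observations from a distribution that has been reweighted by the payoff.
Each of the last $n/\ln m$ out of $n$ buyers can thus be priced about as well as in
an auction. Two further steps preserve the leading constant under a supply
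constraint. First, we sharpen the lookahead bound of \citet{Ronen01}, which on its
own would lose a factor of $2$. Second, we show that late buyers can be served with
probability close to one, by adapting the reversible updates that \citet{Singla26}
introduced to prove the matroid secretary conjecture. The matching impossibility
comes from the coupon collector's problem.

\paragraph{Streaming Sellers.}
For one item and identically distributed buyers, $O(m\log(nm))$ bits of memory are
enough to earn an $\Omega(1/\log m)$ fraction of $\OPT$. We show that this is
nearly necessary. On an instance with $O(m\log m)$ buyers and $2m$ possible values,
a seller with $s$ bits earns only an $O((1+s\log m)/m)$ fraction. We match this
trade-off up to logarithmic factors for every $s$. The gap between streaming and
unrestricted algorithms that \citet{CDFSZ21} asked about for welfare therefore does
exist for revenue, and it is polynomially large. We make no claim about their
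original question.

\paragraph{Prophets with Noisy Observations.}
Suppose that a gambler sees only a signal about each reward, and that the meaning
of a signal depends on the scenario. We compare the gambler to a prophet who sees
all signals. For $m=1$ this is the statistical prophet problem of \citet{AGS98},
where the classical constants remain valid. We show that with $m$ scenarios the
optimal guarantee is $(1+o(1))\ln\ln m/\ln m$. It is attained by a simple rule: wait
until almost the end, then accept the first candidate who is on a shortlist of
those with the highest posterior mean.

\subsection{Further Related Work}

\paragraph{Pricing with Correlated Values.}
The closest work on revenue is that of \citet{ABFKL15}. They show that ordinary
sequential posted prices have no constant guarantee for correlated values. For
sellers who may ask some buyers for their values, they obtain a guarantee of
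$\Omega(1/d)$ when each value depends on at most $d$ others. In a mixture $d$ is
typically $n-1$, even for $m=2$. \citet{HKP04} give online auctions that compete
with the revenue of the second-price auction, which can be arbitrarily smaller than
$\OPT$. Offline lookahead auctions for matroids were analyzed by \citet{CFK14}. We
require individual rationality ex post, as is satisfied by posted prices. Under the
interim requirement, auctions can often extract the full surplus \citep{CM88}.

\paragraph{Information and Memory.}
Our structural lemma uses the entropy argument behind Shearer's inequality
\citep{CGFS86} and is related to the inequality of \citet{Finner92}. Reweighting by
the prophet's reward was used by \citet{AAIKS26} for Monte Carlo estimation. Our
memory bound is in the spirit of the hide-and-seek bounds of \citet{Shamir14}. It
concerns a stochastic version of the problem of finding an item that is missing from
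a stream, whose adversarial versions were studied by \citet{Stoeckl23}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $S+i$ and $S-i$ for $S\cup\{i\}$ and
$S\setminus\{i\}$. A \emph{$t$-random subset} contains each element with
probability $t$, independently of the other elements and of everything else.

\paragraph{Scenarios.}
A scenario $J\in[m]$ is drawn from a prior $\theta$. Given $J=j$, the values
$X_1,\dots,X_n$ are independent, and $X_i$ has probability mass function $f_i^j$ on
a finite set $V\subset\R_+$. The buyers are \emph{identically distributed} if
$f_i^j$ does not depend on $i$. The prior and the $f_i^j$ are known, but $J$ is not.
For $S\subseteq[n]$ let $P_j(x_S)=\prod_{i\in S}f_i^j(x_i)$, and define
\[
  K=\ln\sum_{x\in V^n}\max_{j}P_j(x).
\]
This quantity is known as minimax regret in universal coding \citep{Shtarkov87} and
as maximal leakage \citep{IWK20}. Clearly $0\le K\le\ln m$. Summing out coordinates
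shows that $\sum_{x_S}\max_jP_j(x_S)\le e^K$ for every $S$.

\paragraph{Auctions.}
The sets of buyers that can be served together are the independent sets of a matroid
on $[n]$ with rank function $\rk$. An \emph{auction} maps every $x\in V^n$ to a
random independent set, which contains $i$ with probability $a_i(x)$, and to expected
payments $\pi_i(x)$. We require for all $i$, $x$, and $v\in V$ that
\[
  x_ia_i(x)-\pi_i(x)\ge\max\{0,\;x_ia_i(v,x_{-i})-\pi_i(v,x_{-i})\}.
\]
The largest expected revenue of an auction is $\OPT$. We will use the following
standard fact. A price of $\infty$ means that no offer is made, and
$\infty\cdot0=0$.

\begin{lemma}\label{lem:price}
Fix an auction, a buyer $i$, the values $x_{-i}$, and $c\in V\cup\{\infty\}$. There
is a random price $p\in V\cup\{\infty\}$ with $p\ge c$ such that
$\pi_i(v,x_{-i})\one{v\ge c}\le\E[p\,\one{v\ge p}]$ for all $v\in V$.
\end{lemma}
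\begin{proof}
Let $v_1<v_2<\dots$ be the elements of $V$ that are at least $c$. Let $a^l$ and
$\pi^l$ be the allocation probability and payment at $v_l$, and let $a^0=\pi^0=0$.
The constraints imply that $a^l$ is non-decreasing and that
$\pi^l-\pi^{l-1}\le v_l(a^l-a^{l-1})$. Take $p=v_l$ with probability $a^l-a^{l-1}$,
and $p=\infty$ with the remaining probability.
\end{proof}

\paragraph{Sequential Sellers.}
Buyers arrive in uniformly random order. When buyer $i$ arrives, the seller posts a
price $p\in[0,\infty]$, which may depend on $i$, on the identities and values of
earlier buyers, and on random coins. The buyer purchases if $X_i\ge p$, and the
seller then observes $X_i$. The set of purchasers must be independent. The largest
expected revenue of such a seller is $\SEQ$. As the price does not depend on $X_i$,
the seller can elicit $X_i$ truthfully as a bid, so $\SEQ\le\OPT$. We may assume
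that buyers arrive at independent uniform times in $[0,1]$, because the seller can
draw $n$ such times and assign them to the buyers in increasing order.

\paragraph{Greedy Bases.}
Rank the buyers by decreasing value, breaking ties by index. The \emph{greedy basis}
$G(S)$ of a set $S$ consists of those $i\in S$ that are not spanned by the
higher-ranked members of $S$. For $i\notin S$, the set $G(S+i)$ is obtained from
$G(S)+i$ by deleting the lowest-ranked element of its unique circuit, if there is a
circuit. Let $c_i(x_S)$ be the smallest value $x_i\in V$ for which $i\in G(S+i)$, or
$\infty$ if there is none. Then $i\in G(S+i)$ if and only if $x_i\ge c_i(x_S)$, and
\begin{equation}\label{eq:mono}
  c_i(x_S)\le c_i(x_{S'})\qquad\text{whenever }S\subseteq S'\subseteq[n]-i.
\end{equation}

\section{Revenue with an Unknown Scenario}\label{sec:revenue}

The following two theorems show that the worst case of $\OPT/\SEQ$ over instances
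with $m$ scenarios is $(1+o(1))\ln m$, both for a single item and for the class of
all matroids.

\begin{theorem}\label{thm:main}
Consider buyers who arrive in random order and whose values are finitely supported
and independent conditional on one of $m$ scenarios. For every matroid constraint,
\[
  \OPT\le\bigl(2+\sqrt{4+K}\bigr)^2\cdot\SEQ\le\bigl(2+\sqrt{4+\ln m}\bigr)^2\cdot\SEQ.
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
For every $m\ge3$ there is an instance with $m$ scenarios, one item, and identically
distributed buyers in which $\OPT/\SEQ\ge\ln m-\ln\ln m-2$.
\end{theorem}

We prove the structural lemma in Section~\ref{sec:lemma} and illustrate it for
unlimited supply in Section~\ref{sec:warmup}. The two theorems are proved in
Sections~\ref{sec:main} and~\ref{sec:hard}.

\subsection{A Structural Lemma}\label{sec:lemma}

Think of $w(x,j)$ as the payoff, in scenario $j$, of the decision that we would take
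after observing $x$.

\begin{lemma}\label{lem:complete}
Let $N\subseteq[n]$ and $w:V^N\times[m]\to\R_+$. For each $S\subseteq N$ there is a
randomized rule that, given only $X_S$, produces $\hat X\in V^N$ with $\hat X_S=X_S$,
such that for every $t\in[0,1]$ and a $t$-random subset $S$ of $N$,
\[
  \E[w(\hat X,J)]\ge e^{-K(1-t)}\,\E[w(X_N,J)].
\]
\end{lemma}
\begin{proof}
Let $Z=\E[w(X_N,J)]$, which we may assume to be positive, and define a distribution
on $[m]\times V^N$ by $Q(j,x)=\theta_jP_j(x)w(x,j)/Z$. We also write $Q$ for its
marginal and conditional distributions. The rule draws the coordinates in
$\bar S=N\setminus S$ from $Q(\cdot\mid X_S)$, and arbitrarily if $Q(X_S)=0$. For
fixed $S$, its expected payoff is at least
\[
  \sum_{(j,x):\,Q(j,x)>0}\theta_jP_j(x_S)\,Q(x_{\bar S}\mid x_S)\,w(x,j)
  =Z\cdot\E_Q\biggl[\frac{Q(X_{\bar S}\mid X_S)}{P_J(X_{\bar S})}\biggr].
\]
Let $H$ denote entropy under $Q$, and let $X_{<k}$ consist of the coordinates in $N$
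with index less than $k$. By the chain rule, and because conditioning does not
increase entropy, $H(X_{\bar S}\mid X_S)\le\sum_{k\in\bar S}H(X_k\mid X_{<k})$.
Each $k$ lies in $\bar S$ with probability $1-t$, so
\begin{align*}
  \E_S\,\E_Q\biggl[\ln\frac{Q(X_{\bar S}\mid X_S)}{P_J(X_{\bar S})}\biggr]
  &\ge-(1-t)\sum_{k\in N}\Bigl(H(X_k\mid X_{<k})+\E_Q[\ln f_k^J(X_k)]\Bigr)\\
  &=-(1-t)\,\E_Q\biggl[\ln\frac{P_J(X_N)}{Q(X_N)}\biggr]\\
  &\ge-(1-t)\ln\sum_{x\in V^N}\max_jP_j(x)\;\ge\;-(1-t)K.
\end{align*}
The last line uses $P_J\le\max_jP_j$ and Jensen's inequality. The lemma follows by
applying Jensen's inequality to the exponential function.
\end{proof}

\subsection{Warm-Up: Unlimited Supply}\label{sec:warmup}

Suppose that every set of buyers can be served. By Lemma~\ref{lem:price}, some
optimal auction offers each buyer $i$ a price $p_i(X_{-i})$. Apply
Lemma~\ref{lem:complete} with $N=[n]-i$ and
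\begin{equation}\label{eq:w}
  w(x,j)=p_i(x)\cdot\Pr[X_i\ge p_i(x)\mid J=j].
\end{equation}
If $i$ arrives at time $t$, the earlier buyers form a $t$-random subset of $N$, and
the seller can post $p_i(\hat X)$. Given $J$, the value $X_i$ is independent of
$(X_N,\hat X)$. This price therefore earns $\E[w(\hat X,J)]$, while the auction earns
$\E[w(X_N,J)]$ from $i$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
\begin{equation}\label{eq:int}
  \int_{1-\eps}^1e^{-K(1-t)}\,\mathrm{d}t\ge\frac1{K+1/\eps}
  \qquad\text{for all }\eps\in(0,1].
\end{equation}
Taking $\eps=1$ gives $\OPT\le(K+1)\cdot\SEQ$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

With limited supply, prices computed from different completions may lead to too many
sales. We will therefore sell only to buyers who belong to the greedy basis of all
buyers seen so far.

\subsubsection{Admissible Prices}

For $S\subseteq[n]-i$, call $p:V^S\to V\cup\{\infty\}$ \emph{admissible} if
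$p(x_S)\ge c_i(x_S)$ for all $x_S$. Let $p_{i,S}$ be an admissible rule that
maximizes $\E[p(X_S)\one{X_i\ge p(X_S)}]$, and let $\rho_i(S)$ be the maximum.
Randomized admissible rules do no better. Define
\[
  R(t)=\sum_{i=1}^n\E[\rho_i(S_i)],
  \qquad\text{where $S_i$ is a $t$-random subset of $[n]-i$.}
\]

\begin{lemma}\label{lem:decay}
For all $t\in[0,1]$, $R(t)\ge e^{-K(1-t)}R(1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:complete} with $N=[n]-i$ and with $w$ as in~\eqref{eq:w} for
$p_i=p_{i,N}$. By~\eqref{eq:mono}, $p_{i,N}(\hat X)\ge c_i(\hat X)\ge c_i(X_S)$. So
$p_{i,N}(\hat X)$ is a randomized admissible rule for $S$, and
$\E[\rho_i(S)]\ge e^{-K(1-t)}\rho_i(N)$. Now sum over $i$.
\end{proof}

\subsubsection{Bounding the Optimal Revenue}

The lookahead argument \citep{Ronen01,CFK14} gives $\OPT\le2R(1)$. We replace one of
the two terms $R(1)$ by $R(t)$, which a sequential seller can earn at a much smaller
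loss.

\begin{lemma}\label{lem:bench}
For all $t\in(0,1]$, $\OPT\le R(1)/t+R(t)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:price} with $c=c_i(x_{-i})$, an auction collects at most $R(1)$ in
expectation from the members of $G([n])$. Let $W(x)$ be the largest total value of an
independent set that is disjoint from $G([n])$. By individual rationality the other
buyers pay at most $W(x)$, so
\begin{equation}\label{eq:look}
  \OPT\le R(1)+\E[W(X)].
\end{equation}

For $A\subseteq[n]$, let $A^\circ$ be the union of the circuits contained in $A$. The
elements of $A\setminus A^\circ$ are the coloops of $A$. Hence every basis of $A$
meets $A^\circ$ in a basis of $A^\circ$, and $|A|-\rk(A)=|A^\circ|-\rk(A^\circ)$. Fix
$x$, let $U_z=\{i:x_i>z\}$, and define
\[
  \Gamma(S)=\int_0^\infty\rk\bigl((S\cap U_z)^\circ\bigr)\,\mathrm{d}z.
\]
The set $G(S)\cap U_z$ is a basis of $S\cap U_z$, so exactly
$\rk((S\cap U_z)^\circ)$ members of $G(S)$ lie in a circuit of $S\cap U_z$. Any such
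member $i$ is spanned by other members of $S$ with values above $z$, and thus
$c_i(x_{S-i})>z$. It follows that $\Gamma(S)\le\sum_{i\in G(S)}c_i(x_{S-i})$. The rule
$c_i$ is itself admissible. Taking expectations over $X$ and a $t$-random subset $S$
of $[n]$, we obtain
\begin{equation}\label{eq:gamma}
  \E[\Gamma(S)]\le tR(t)\qquad\text{and}\qquad\E[\Gamma([n])]\le R(1).
\end{equation}

To bound $\Gamma(S)$ from below, fix $x$ again and let $I$ be a set that attains
$W(x)$. For $z\ge0$ let $I_z=I\cap U_z$ and $C_z=G([n])\cap U_z^\circ$, so that $C_z$
is a basis of $U_z^\circ$. Each element of $I_z$ lies outside the basis
$G([n])\cap U_z$ of $U_z$, and thus in $U_z^\circ$. The set $A=(C_z\cup I_z)\cap S$
therefore has rank at most $|C_z|$. Moreover $A^\circ$ is a union of two independent
sets, so $|A^\circ|\le2\rk(A^\circ)$. Consequently
\[
  \rk\bigl((S\cap U_z)^\circ\bigr)\ge\rk(A^\circ)\ge|A^\circ|-\rk(A^\circ)
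  =|A|-\rk(A)\ge|I_z\cap S|-|C_z\setminus S|.
\]
Averaging over $S$ and integrating over $z$ gives
$\E_S[\Gamma(S)]\ge tW(x)-(1-t)\Gamma([n])$. By~\eqref{eq:gamma},
$\E[W(X)]\le R(t)+\frac{1-t}{t}R(1)$, and the lemma follows from~\eqref{eq:look}.
\end{proof}

\subsubsection{The Mechanism}

We use the reversible update of \citet{Singla26}, with two changes. It is applied to
a small random set of buyers only, and the decision to make an offer is taken before
the buyer's value is seen.

Fix $\eps\in(0,1/2)$. Buyers who arrive before time $1-\eps$ are \emph{early} and
receive no offer. The others are \emph{late}, and each of them has a \emph{turn} on
arrival. In addition each early buyer is independently, with probability
$\eps/(1-\eps)$, given a turn at a uniformly random time in $(1-\eps,1)$. The seller
maintains a reference set $A$, initially the set of early buyers, and the set $D$ of
buyers who have had their turn, initially empty. The turn of buyer $i$ consists of
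three steps.
\begin{enumerate}
\item If $i$ is early, skip this step. Otherwise let $S$ be the set of all buyers who
arrived before $i$. If $G(A)+i$ contains a circuit other than $\{i\}$, the
\emph{partner} of $i$ is the lowest-ranked element of this circuit apart from $i$.
Buyer $i$ is \emph{blocked} if it has a partner and the partner is in $D$. Unless $i$
is blocked, offer the price $p_{i,S}(X_S)$.
\item If $G(A+i)\cap D=G(A-i)\cap D$, replace $A$ by the symmetric difference
$A\triangle\{i\}$.
\item Add $i$ to $D$.
\end{enumerate}
Step~1 does not use $X_i$, and $A$ contains only buyers who have arrived.

\begin{lemma}\label{lem:mech}
The purchasers form an independent set, and the expected revenue is at least
$\frac{1-2\eps}{1-\eps}\int_{1-\eps}^1R(t)\,\mathrm{d}t$.
\end{lemma}
\begin{proof}
If $i$ purchases, then $X_i\ge c_i(X_S)\ge c_i(X_A)$. Thus $G(A+i)$ equals $G(A)+i$
with the partner of $i$, if any, removed. As $i$ is not blocked, the test in Step~2
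succeeds, and after the turn $i\in G(A)\cap D$. No later turn removes a member of $D$
from $G(A)$. So all purchasers belong to the final set $G(A)$, which is independent.

Now condition on $(J,X)$, on buyer $i$ arriving at time $t=1-\eps+\delta$ with
$0<\delta<\eps$, and on the set $S$ of earlier arrivals. We claim that $i$ is blocked
with probability at most $\eps/(1-\eps)$. Let $A$ and $D$ be the sets at the start of
the turn of $i$. Independently of the others, each member of $S$ is late with
probability $\delta/t$, is early with a turn before $t$ with probability $\delta/t$,
and otherwise has no turn before $t$.

Condition also on $D$ and on the order of the turns in $D$. The early members of $D$
then form a uniformly random subset of $D$. The initial reference set is therefore
uniform on $\{A':S\setminus D\subseteq A'\subseteq S\}$. At the turn of $k\in D$, the
test in Step~2 has the same outcome for $A'$ and $A'\triangle\{k\}$, so the turn acts
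on this family as an involution. Hence $A$ is uniform on the family as well.

Remove the conditioning on $D$ and its order. We have shown that the members of $S$
fall independently into $D\cap A$, $D\setminus A$, and $A\setminus D$, with
probabilities $\delta/t$, $\delta/t$, and $1-2\delta/t$. Given $A$, a fixed member of
$A$ thus belongs to $D$ with probability $\delta/(t-\delta)\le\eps/(1-\eps)$. The
partner of $i$ is determined by $A$ and $X$, which proves the claim.

The payment that $i$ makes when not blocked is determined by $S$ and $X$. Given $t$,
the set $S$ is a $t$-random subset of $[n]-i$. The bound on the revenue follows by
integrating over $t$ and summing over $i$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let
$\Phi=\int_{1-\eps}^1R(t)\,\mathrm{d}t$. Lemma~\ref{lem:decay} and~\eqref{eq:int} give
$R(1)\le(K+1/\eps)\Phi$. Averaging Lemma~\ref{lem:bench} over $t\in[1-\eps,1]$ and
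then applying Lemma~\ref{lem:mech}, we get
\[
  \OPT\le\frac{R(1)}{1-\eps}+\frac{\Phi}{\eps}
  \le\frac{K+2/\eps}{1-\eps}\,\Phi
  \le\frac{K+2/\eps}{1-2\eps}\,\SEQ.
\]
Set $a=\sqrt{4+K}$ and $\eps=1/(2+a)$. Then $K+2/\eps=a(2+a)$ and
$1-2\eps=a/(2+a)$, so the last factor is $(2+a)^2$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We describe a family of instances that will be used again in
Section~\ref{sec:stream}. Almost all revenue comes from rare high values, and the
right price for them can be inferred only from the low value that never occurs.

\paragraph{The Missing Label.}
Let $m\ge2$ and let $J$ be uniform on $[m]$. Given $J$, let the \emph{labels}
$Y_1,Y_2,\dots$ be independent and uniform on $[m]-J$. Let $g_r$ be the largest
probability with which $J$ can be guessed from $r$ labels, and let
$\mu_r=m(1-1/m)^r$. Then
\begin{equation}\label{eq:guess}
  \frac1{1+\mu_r}\le g_r\le\frac1{\mu_r}.
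\end{equation}
To see this, let $\nu$ be the number of elements of $[m]$ that are missed by $r$
uniform draws from $[m]$. We have
\[
  g_r=\frac1m\sum_{y\in[m]^r}\max_j\Pr[(Y_1,\dots,Y_r)=y\mid J=j]
  =\frac{m^r\Pr[\nu\ge1]}{m(m-1)^r}=\frac{\Pr[\nu\ge1]}{\mu_r}.
\]
Now $\E[\nu]=\mu_r$, and $\E[\nu^2]\le\mu_r+\mu_r^2$ because $1-2/m\le(1-1/m)^2$. By
the Cauchy--Schwarz inequality, $\Pr[\nu\ge1]\ge\mu_r/(1+\mu_r)$.

\paragraph{The Instance.}
Let $L\in[m]$ and $B\ge2$ be integers. Choose $\ell:[m]\to[L]$ such that each level
has at most $\lceil m/L\rceil$ preimages. In scenario $j$, each buyer independently
has the \emph{high} value $h_j=mB^{\ell(j)+1}$ with probability $B^{-\ell(j)}$.
Otherwise the buyer's value is its label. Let $\omega=mB$ and
$\varphi_j(p)=(p/h_j)\one{p\le h_j}\in[0,1]$. In scenario $j$, an offer of $p$ earns
$\omega\varphi_j(p)$ in expectation from high values and at most $m=\omega/B$ from
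labels. Summing a geometric series shows that for all $p$,
\begin{equation}\label{eq:phi}
  \sum_{j=1}^m\varphi_j(p)\le\Bigl\lceil\frac mL\Bigr\rceil\cdot\frac B{B-1}.
\end{equation}

Consider the auction that makes an offer to buyer $i$ only if all other values are in
$[m]$. It then computes the best guess $j$ for $J$ from these values and offers $h_j$.
At most one buyer purchases, so
\begin{equation}\label{eq:opt}
  \OPT\ge n\omega\,(1-n/B)\,g_{n-1}.
\end{equation}
Now consider a sequential seller, who may first see $k\ge0$ additional values drawn in
the true scenario. Let $p_t$ be the price that the $t$th buyer would be offered if all
earlier values were equal to their labels. The actual price differs from $p_t$ with
probability at most $(k+t-1)/B$. The seller's revenue is therefore at most
\begin{equation}\label{eq:seq}
  \omega\sum_{t=1}^n\Bigl(\E[\varphi_J(p_t)]+\frac{k+n}B\Bigr).
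\end{equation}

\paragraph{Choice of Parameters.}
Take $L=m$ and $k=0$. By~\eqref{eq:phi} and the formula for $g_r$, we have
$\E[\varphi_J(p_t)]\le\frac B{B-1}g_{t-1}$. By~\eqref{eq:guess},
$\sum_{r<n}g_r\le\sum_{r<n}1/\mu_r\le m/\mu_{n-1}$. Hence
\[
  \liminf_{B\to\infty}\frac{\OPT}{\SEQ}\ge\frac nm\cdot\frac{\mu_{n-1}}{1+\mu_{n-1}}.
\]
Let $n=1+\lfloor(m-1)(\ln m-\ln\ln m)\rfloor$. Since $(1-1/m)^{m-1}\ge1/e$, we have
$\mu_{n-1}\ge\ln m$. The right-hand side is thus at least
\[
  \Bigl(1-\frac1m\Bigr)\Bigl(1-\frac1{1+\ln m}\Bigr)(\ln m-\ln\ln m)>\ln m-\ln\ln m-2,
\]
and a sufficiently large $B$ proves the theorem.\qed

\section{Streaming Sellers}\label{sec:stream}

In this section there is one item and the buyers are identically distributed. An
\emph{$s$-bit seller} carries a state in $\{0,1\}^s$ from one buyer to the next. The
price is a function of the state, and the next state is a function of the state and
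the observed value. Both functions may depend arbitrarily on the instance, on the
position in the sequence, and on a random string, none of which counts as memory. The
process ends with a sale. Let $\SEQ_s$ be the best revenue of an $s$-bit seller.

\begin{theorem}\label{thm:stream}
Consider one item, identically distributed buyers, and $m\ge2$ scenarios.
\begin{enumerate}
\item[(i)] For every instance with $n$ buyers and every $s\ge0$,
\[
  \OPT\le O\biggl(\Bigl(1+\frac{m\log(nm)}{s+1}\Bigr)\log m\biggr)\cdot\SEQ_s.
\]
\item[(ii)] For every $L\in[m]$ there is an instance with $n=\lceil m\ln m\rceil+1$
buyers and at most $m+L$ possible values, all integers with $O(L\log m)$ bits, such
that for every $s\ge0$,
\[
  \SEQ_s\le O\Bigl(\frac1L+\frac{s\log m}m\Bigr)\cdot\OPT.
\]
This remains true if the stream begins with $n$ additional samples from the true
scenario.
\end{enumerate}
\end{theorem}

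With $L=m$ we see that the worst case of $\OPT/\SEQ_s$ over instances with $n\le m^2$
is $1+m/(s+1)$ up to factors polylogarithmic in $m$. The streaming model of
\citet{CDFSZ21} allows space logarithmic in the length of the stream and in the
largest value. With $L=\lceil\sqrt m\rceil$ this amounts to $O(\sqrt m\log m)$ bits, so
a seller in that model earns only an $O(\log^2m/\sqrt m)$ fraction of $\OPT$. An
unrestricted seller earns an $\Omega(1/\log m)$ fraction.

For the first part, we track a rounded likelihood vector for as many scenarios as the
memory allows.

\begin{proof}[Proof of Theorem~\ref{thm:stream}(i)]
Let $d=\min\{m,\max\{1,\lfloor s/\lceil\log_2(2nm+1)\rceil\rfloor\}\}$. Split the
scenarios into $\lceil m/d\rceil$ groups of size at most $d$. One group accounts for
at least a $1/\lceil m/d\rceil$ fraction of $\OPT$, and the seller acts as if $J$ were
in that group. By Theorem~\ref{thm:main}, it suffices to show that $\SEQ_s\ge\SEQ/2$
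for instances with at most $d$ scenarios.

For a non-negative vector $\lambda$ indexed by the scenarios, let $\Psi_t(\lambda)$ be
the maximum, over strategies for buyers $t,\dots,n$, of the sum over $j$ of
$\theta_j\lambda_j$ times the revenue in scenario $j$. Then $\Psi_t$ is positively
homogeneous and subadditive, $\Psi_1(\mathbf 1)=\SEQ$, and
$\Psi_t(\lambda)\le\|\lambda\|_\infty\SEQ$. With $\Psi_{n+1}=0$ and
$\lambda^x=(\lambda_jf^j(x))_j$,
\[
  \Psi_t(\lambda)=\max_{p\in V\cup\{\infty\}}\Bigl\{r(\lambda,p)+\sum_{x<p}\Psi_{t+1}(\lambda^x)\Bigr\},
  \qquad r(\lambda,p)=\sum_j\theta_j\lambda_j\,p\sum_{x\ge p}f^j(x).
\]
Let $\eta=1/(2nd)$. The seller starts from $\lambda=\mathbf 1$ and always posts a
maximizing price. After observing $x$, it replaces $\lambda$ by $\lambda^x$ with each
entry rounded down to a multiple of $\eta\|\lambda^x\|_\infty$. By homogeneity it only
has to store $\lambda/\|\lambda\|_\infty$, or the zero vector, and each entry takes one
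of $2nd+1$ values. This fits into $s$ bits if $d>1$. If $d=1$, nothing has to be stored.

Let $\lambda(y)$ be the vector after a history $y$, and $p(y)$ the next price. Since
$\lambda_j(y)\le P_j(y)$, the revenue is at least $\sum_yr(\lambda(y),p(y))$, where the
sum is over histories of length less than $n$ without a sale. By subadditivity, the
rounding that produces $\lambda(y)$ reduces $\Psi$ by at most
$\eta\max_jP_j(y)\cdot\SEQ$. For each length of $y$ these maxima sum to at most $d$.
Telescoping the recursion gives
$\SEQ\le\sum_yr(\lambda(y),p(y))+nd\eta\,\SEQ$, so the revenue is at least $\SEQ/2$.
\end{proof}

For the second part we show that little memory reveals little about the missing label.
Write $\Pr_j$ and $\E_j$ when the labels are uniform on $[m]-j$, and $\Pr_0$ and $\E_0$
when they are uniform on $[m]$.

\begin{lemma}\label{lem:memory}
Consider a deterministic algorithm with $s$ bits of state that reads at most
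$r\lfloor m/2\rfloor$ labels. Let $\psi_1,\dots,\psi_m\in[0,1]$ be functions of its
final state. Then $\sum_j\E_j[\psi_j]\le2\sum_j\E_0[\psi_j]+23rs$.
\end{lemma}
\begin{proof}
Divide the stream into $r$ blocks of length at most $m/2$. Consider one block, and let
$\xi_j$ indicate that $j$ does not occur in it. Then $q=\E_0[\xi_j]\ge1/2$, and the
distribution of the block under $\Pr_j$ is $\Pr_0[\,\cdot\mid\xi_j=1]$.

The numbers of occurrences of the $m$ labels are negatively associated \citep{DR98}.
In particular, given one non-negative function of each of these numbers, all
non-decreasing or all non-increasing, the expectation of the product is at most the
product of the expectations. For $y\in\R^m$, use the Cauchy--Schwarz inequality to
separate the positive from the negative coordinates, and then apply this fact and
Hoeffding's lemma. This gives
\[
  \E_0\Bigl[\exp\Bigl(\sum_jy_j(\xi_j-q)\Bigr)\Bigr]\le\exp\bigl(\|y\|_2^2/4\bigr).
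\]
For an event $F$ of positive probability let $\beta_j(F)=\E_0[\xi_j\mid F]-q$. Take
$y=2\beta(F)$, restrict the expectation to $F$, and apply Jensen's inequality to obtain
$\|\beta(F)\|_2^2\le\ln(1/\Pr_0[F])$.

Fix the state at the start of the block. The state at its end partitions the outcomes
into at most $2^s$ events $F$, and $\Pr_j[F]/\Pr_0[F]=1+\beta_j(F)/q$. Denote this
likelihood ratio, for the transition made in block $l$, by $\chi_l^j$. Since a partition
into $2^s$ events has entropy at most $s\ln2$,
\begin{equation}\label{eq:chi}
  \sum_j\E_0[(\chi_l^j-1)^2]\le4s\ln2.
\end{equation}

The product $\Lambda_l^j=\chi_1^j\cdots\chi_l^j$ is the likelihood ratio of the states
at the ends of the first $l$ blocks, and it is a martingale under $\Pr_0$. Let $\sigma$
be the first $l$ with $\Lambda_l^j>2$. Then
$\E_j[\psi_j]\le2\E_0[\psi_j]+\Pr_j[\sigma\le r]$. We have $z\le2(z-1)^2$ for $z\ge2$,
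and martingale increments are orthogonal, so
\[
  \Pr\nolimits_j[\sigma\le r]=\E_0[\Lambda_\sigma^j\one{\sigma\le r}]
  \le2\E_0[(\Lambda_{\min\{\sigma,r\}}^j-1)^2]
  \le8\sum_{l=1}^r\E_0[(\chi_l^j-1)^2].
\]
Sum over $j$, and use~\eqref{eq:chi} and $32\ln2<23$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}(ii)]
Use the instance of Section~\ref{sec:hard} with $B=4nm$ and $k\le n$. We have
$\mu_{n-1}\le1$, so $\OPT\ge n\omega/4$ by~\eqref{eq:guess} and~\eqref{eq:opt}. Fix the
seller's random string, and let the seller continue after a sale, which can only
increase the revenue. Then $p_t$ is a function of the state after at most $2n$ labels.
Lemma~\ref{lem:memory} with $\psi_j=\varphi_j(p_t)$ and $r=O(\log m)$, together
with~\eqref{eq:phi}, gives
\[
  \E[\varphi_J(p_t)]\le\frac{4\lceil m/L\rceil+23rs}m
  =O\Bigl(\frac1L+\frac{s\log m}m\Bigr).
\]
The claim follows from~\eqref{eq:seq}, because $(k+n)/B\le1/L$.
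\end{proof}

\section{Prophets with Noisy Observations}\label{sec:noise}

We now return to optimal stopping and interpret $X_i$ as a signal about candidate $i$.
Selecting $i$ yields an unobserved reward $u_i(X_i,J)\ge0$, for a known function $u_i$.
By taking conditional expectations, this covers all models in which the pairs of signal
and reward are independent given the scenario. The gambler sees the candidates and their
signals in random order and may stop once. The \emph{statistical prophet} sees all
signals and earns
\[
  Z=\E\Bigl[\max_i\E[u_i(X_i,J)\mid X]\Bigr].
\]

\begin{theorem}\label{thm:noise}
Let $\alpha_m$ be the largest number such that the gambler can earn $\alpha_mZ$ in every
instance with $m$ scenarios, finitely supported and conditionally independent signals,
and random arrival order. Then, as $m\to\infty$,
\[
  \alpha_m=(1+o(1))\frac{\ln\ln m}{\ln m}.
\]
The same holds for instances in which $f_i^j$ and $u_i$ do not depend on $i$.
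\end{theorem}

Throughout the section we write $\kappa=\ln m$ and assume that $m$ is large.

\subsection{A Shortlist Rule}

Let $k_1,\dots,k_n$ be the arrival order and $S_t=\{k_1,\dots,k_t\}$. Fix positive
integers $r<n$ and $M$ such that $Mh<1$, where $h=\sum_{t=r+1}^n1/t$. For $t>r$, the
\emph{shortlist} $\mathcal L_t$ consists of the $M$ members of $S_t$ with the largest
expected reward given $(S_t,X_{S_t})$, with ties broken by index. The rule stops at the
first $t>r$ with $k_t\in\mathcal L_t$.

Let $\Theta_t=\E[\sum_{i\in\mathcal L_t}u_i(X_i,J)]$. We argue backward in time, as
\citet{KRTV13} do for matchings. Given $(J,X,S_t,k_t)$, the order of $S_{t-1}$ is
uniform, so $k_{t'}\in\mathcal L_{t'}$ with probability $M/t'$ for $r<t'<t$. The rule
thus reaches step $t$ with conditional probability at least $1-Mh$, and its expected
reward is at least
\begin{equation}\label{eq:rule}
  (1-Mh)\sum_{t=r+1}^n\frac{\Theta_t}t.
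\end{equation}

\begin{lemma}\label{lem:list}
Let $\kappa'=(\kappa+\ln\kappa)/(1-1/\kappa)$. For every $\lambda>0$,
\[
  \sum_{t=r+1}^n\frac{\Theta_t}t\ge
  \frac Z{1+e^\lambda/M}\cdot\frac{\lambda-1-h}{\kappa'+\lambda+\lambda/h}.
\]
\end{lemma}
\begin{proof}
We use the reweighting from Lemma~\ref{lem:complete}, but remove the signals one at a
time and stop when the loss reaches $e^\lambda$. Assume that $Z>0$, let $i^*=i^*(x)$ be
the prophet's choice, and let $Q(j,x)=\theta_jP_j(x)u_{i^*}(x_{i^*},j)/Z$. Extend $Q$ by
an independent uniform arrival order.

We define events $E_t$ and random variables $W_t$ for $t=n,n-1,\dots,r$. Let $E_n$ be the
sure event and $W_n=0$. For $t>r$, let $E_t'=E_t\cap\{k_t\ne i^*\}$. Let $q_t$ be the
distribution of $X_{k_t}$ under $Q$, conditional on $E_t'$ and on
$(S_t,k_t,X_{S_{t-1}})$. We regard $q_t$ as a function of this triple, defined
arbitrarily where the condition has probability zero. Set
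\[
  W_{t-1}=\begin{cases}
    W_t+\ln\dfrac{q_t(X_{k_t})}{f_{k_t}^J(X_{k_t})}&\text{on }E_t',\\[1ex]
    W_t&\text{otherwise,}
  \end{cases}
  \qquad E_{t-1}=E_t'\cap\{W_{t-1}\ge-\lambda\}.
\]
By induction $E_t$ and $W_t$ are determined by $(J,X,k_{t+1},\dots,k_n)$. Given these
variables, $k_t$ is uniform on $S_t$. On $E_t$ we have $i^*\in S_t$ and $W_t\ge-\lambda$.

\medskip\noindent\emph{Step 1: Completing the signals.}
Given $(S_t,X_{S_t})$ in the original model, order the remaining candidates uniformly at
random and draw signals for them successively from $q_{t+1},\dots,q_n$. Let $\hat\imath$
be the prophet's choice for the completed vector. Take an order, a scenario, and a
completed vector that lie in $E_t$ and in the support of $Q$. Their probability in this
experiment is $e^{W_t}$ times their probability in the original model. So for any set
$A\subseteq S_t$ that is determined by $(S_t,X_{S_t})$,
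\begin{equation}\label{eq:sim}
  \E\bigl[u_{\hat\imath}(X_{\hat\imath},J)\one{\hat\imath\in A}\bigr]
  \ge Z\cdot\E_Q\bigl[e^{W_t}\one{E_t}\one{i^*\in A}\bigr].
\end{equation}
For $A=S_t$ the left-hand side is at most $Z$, because the prophet is optimal among all
rules that depend on the signals. Hence for $r\le t\le n$,
\begin{equation}\label{eq:pos}
  \E_Q[W_t\one{E_t}]\le\E_Q[e^{W_t}\one{E_t}]\le1.
\end{equation}
For $t>r$ and $A=S_t\setminus\mathcal L_t$, the left-hand side of~\eqref{eq:sim} is at
most $\Theta_t/M$, because no posterior mean in $A$ exceeds the average on the shortlist.
Thus $Z\cdot Q(E_t,\,i^*\notin\mathcal L_t)\le e^\lambda\Theta_t/M$. By definition of $Q$
we also have $Z\cdot Q(i^*\in\mathcal L_t)\le\Theta_t$, and therefore
\begin{equation}\label{eq:cover}
  Z\cdot Q(E_t)\le(1+e^\lambda/M)\,\Theta_t.
\end{equation}

\medskip\noindent\emph{Step 2: The drift of $W_t$.}
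We compare $q_t$ to the soft-Bayes predictor of \citet{OLL17}, which can ignore the one
exceptional signal $X_{i^*}$. Let $\eta=1-1/\kappa$. Start with weights $w_j=1/m$ and go
through $S_t$ in order of index. At $k$, predict $b_k=\sum_jw_jf_k^j$, and then multiply
each $w_j$ by $1-\eta+\eta f_k^j(X_k)/b_k(X_k)$. The weights remain positive and sum to
one. The factor applied to $w_J$ is at least $1-\eta$, and by the AM--GM inequality it is
at least $(f_k^J(X_k)/b_k(X_k))^\eta$. Use the first bound for $k=i^*$ and the second for
all other $k$. As the final weight $w_J$ is at most one,
\[
  \sum_{k\in S_t-i^*}\ln\frac{b_k(X_k)}{f_k^J(X_k)}\ge-\frac{\kappa+\ln\kappa}\eta=-\kappa'.
\]
The distribution $b_{k_t}$ is determined by $(S_t,k_t,X_{S_{t-1}})$. Since relative
entropy is non-negative and $k_t$ is uniform on $S_t$,
\begin{equation}\label{eq:drift}
  \E_Q[W_{t-1}-W_t]\ge
  \E_Q\biggl[\one{E_t'}\ln\frac{b_{k_t}(X_{k_t})}{f_{k_t}^J(X_{k_t})}\biggr]
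  \ge-\kappa'\,\frac{Q(E_t)}t.
\end{equation}

\medskip\noindent\emph{Step 3: The time until the process stops.}
Let $D=\sum_{t=r+1}^nQ(E_t)/t$, so that $\E_Q[W_r]\ge-\kappa'D$ by~\eqref{eq:drift}.
Exactly one of three cases occurs.
\begin{itemize}
\item The event $E_t\setminus E_t'$ holds for some $t>r$, and $W_r=W_t$. Given
$(J,X,k_{t+1},\dots,k_n)$ in $E_t$, this event has probability $1/t$. So the case has
probability $D$, and by~\eqref{eq:pos} it contributes at most $h$ to $\E_Q[W_r]$.
\item The event $E_r$ holds. This has probability at most $D/h$, because
$E_r\subseteq E_t$ for all $t$, and by~\eqref{eq:pos} it contributes at most $1$.
\item The event $E_t'\setminus E_{t-1}$ holds for some $t>r$, and $W_r<-\lambda$.
\end{itemize}
Hence $-\kappa'D\le h+1-\lambda(1-D-D/h)$, which means that
$D\ge(\lambda-1-h)/(\kappa'+\lambda+\lambda/h)$. The lemma now follows
from~\eqref{eq:cover}.
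\end{proof}

We can now prove the lower bound on $\alpha_m$. If $n\le\kappa/\ln\kappa$, selecting the
first candidate earns at least $Z/n\ge Z\ln\kappa/\kappa$. Otherwise let $r$ be the
largest integer for which $h\ge(\ln\kappa)^2/\kappa$. For large $\kappa$ we have
$r+1\ge n/2$, and thus $h\le(\ln\kappa)^2/\kappa+2/n\le2(\ln\kappa)^2/\kappa$. Take
$M=\lceil\kappa/(\ln\kappa)^3\rceil$ and $\lambda=\ln\kappa-4\ln\ln\kappa$. Then
$Mh=o(1)$, $e^\lambda/M=o(1)$, and $\lambda/h=o(\kappa)$, uniformly over all instances.
By~\eqref{eq:rule} and Lemma~\ref{lem:list}, the rule earns at least
$(1-o(1))Z\ln\kappa/\kappa$.

\subsection{A Matching Impossibility}

Let $n=\lceil m(\kappa+\ln\ln\kappa)\rceil$ and $\gamma=1/\ln\kappa$, and draw $J$ and the
labels $Y_i$ as in Section~\ref{sec:hard}. Independently of these and of the other
candidates, give candidate $i$ a tag $C_i$ that equals each $j\in[m]$ with probability
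$\gamma/n$ and is blank otherwise. The signal is $(Y_i,C_i)$ and the reward is
$\one{C_i=J}$.

The prophet can guess $J$ from the labels and select a candidate with that tag. Since
$\mu_n\le1/\ln\kappa$, inequality~\eqref{eq:guess} gives
$Z\ge g_n(1-e^{-\gamma})=(1-o(1))\gamma$.

Let $t_0=\lfloor(m-1)(\kappa-\ln\kappa-\ln\ln\kappa)\rfloor$, so that
$\mu_{t_0}\ge\kappa\ln\kappa$. A gambler who stops by step $t_0$ and is rewarded has
guessed $J$ from $t_0$ labels and independent randomness. This has probability at most
$g_{t_0}\le\gamma/\kappa$. The candidates after step $t_0$ have total expected reward
$\gamma(n-t_0)/n=(1+o(1))\gamma\ln\kappa/\kappa$. The gambler therefore earns at most
$(1+o(1))Z\ln\kappa/\kappa$, which completes the proof of Theorem~\ref{thm:noise}.\qed

\end{document}
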